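# DNF Formulas Are Not Strongly Closed under Exception Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on the converse of Occam's razor led to the *DNF exception problem*. A DNF formula with $m$ terms over $n$ variables must be made false on $r$ given points and left unchanged elsewhere. This can always be done with $mnr$ terms. The question is whether, after a fixed polynomial overhead, the cost of each exception can be made polynomial in $n$ and $\log m$. We show that it cannot: each exception can cost $m^{1-\epsilon}$ terms, even when $m$ is exponential in $n$ and $r$ exceeds any prescribed power of $m$. We then determine for which exponents $\alpha$ the bound $mnr$ is tight at $r=n^\alpha$. If $\alpha$ is an integer, it is tight up to a constant for $m\le n^{O(1/\log\log n)}$, and up to a power of $\log\log n$ for every polynomial $m$. Otherwise, an efficient algorithm achieves $O(nr+mn^{1-\gamma}r)$ terms for some $\gamma>0$. The algorithm's thresholds resemble a counting technique from robust learning with discriminative feature feedback.

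## 1 Introduction

A learned classifier is often correct on all but a known list of instances. One would then like to repair it without leaving its representation class, and without making it much larger. Several basic questions in learning theory turn on the cost of such repairs.

One example is the converse of Occam's razor. An algorithm that compresses every labeled sample into a short consistent hypothesis is a PAC learner (Blumer et al., 1987). Board and Pitt (1992) reversed this implication for many classes, by running a learner on the sample and then patching its errors. For the patched hypothesis to be shorter than the sample, the cost of each patch should depend only weakly on the size of the hypothesis. Classes that allow this are called *strongly polynomially closed under exception lists*. Exception lists also arise in learning from membership queries that may be answered incorrectly (Angluin and Kriķis, 1994; Angluin et al., 1997).

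For DNF formulas, the closure question is known as the *DNF exception problem*. Repairing each term separately removes $r$ points from a formula with $m$ terms and $n$ variables using $mnr$ terms. Mubayi et al. (2006) gave an improved updating algorithm and the first lower bound, but their bounds do not decide the question. The case $m=1$ has its own literature, on Boolean functions with few zeros (Zhuravlev and Kogan, 1985; Kogan, 1987; Granin and Maximov, 2015; Maximov, 2015). However, that case avoids the main difficulty, which is that one exception can lie in many terms.

Our starting point is the work of Dasgupta and Sabato (2020) on a different task: learning from an imperfect teacher who supplies *discriminative features* (Dasgupta et al., 2018). They show that absorbing a single exception can force a component of the target concept to split into as many pieces as there are features. Their learners avoid this cost by counting. A rule is refined on a feature only when that feature has enough witnesses, and in their stochastic setting a rule is created only when enough examples fall outside the existing rules. They mention the DNF exception problem in a remark, but do not study it. We use similar counting thresholds to repair formulas. We also extend their splitting example so that the same exceptions force all the terms to split.

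**Our contributions.** We first answer the DNF exception problem in the negative (Section 3). There are explicit formulas, with $m$ exponential in $n$ and $r$ larger than any prescribed power of $m$, whose repair requires $m^{1-\epsilon}r$ terms (Theorem 2). This holds regardless of running time. A finer construction shows that the full product $mnr$ can be necessary (Theorem 3).

Next, we give an updating algorithm (Section 4). It treats the first literal of a term that a point violates as a discriminative feature, and branches only on feature values that many exceptions share. For every fixed $t$, it runs in polynomial time and produces
$$nr+O\big(m\,(nr/K+(Kn)^t+K^{t-1}r^{1+1/t})\big)$$
terms, where $K$ is a free parameter (Theorem 5).

Lastly, we combine these bounds for $r=n^\alpha$ and polynomial $m$ (Section 5). The bound $mnr$ is essentially tight at every integer $\alpha$. At every other $\alpha$, its dependence on $m$ can be reduced by a power of $n$ (Theorem 10). For $2/3\le\alpha\le1$ and $m\ge n/r$, the true cost is $mr^2$, up to a factor of $O((\log\log n)^2)$.

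## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. Logarithms are in base 2. We identify a term with the subcube of $\{0,1\}^n$ that satisfies it, and a DNF formula with the union of its terms. For $B\subseteq\{0,1\}^n$, let $\mathrm{size}(B)$ be the smallest number of subcubes whose union is $B$. For positive integers $n,m,r$, define
$$\mathrm{XC}(n,m,r):=\max\ \mathrm{size}(F\setminus A),$$
where $F$ ranges over formulas with at most $m$ terms, and $A\subseteq F$ ranges over sets of at most $r$ points. The points of $A$ are the *exceptions*.

A representation class is strongly polynomially closed under exception lists (Board and Pitt, 1992) if there are polynomials $p_1,p_2$ and a polynomial-time algorithm with the following guarantee. Given a representation of length $s$ and a list of $r$ points, it flips the labels of exactly those points, and returns a representation of length at most $p_1(n,s,\log r)+p_2(n,\log s,\log r)\,r$.

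The length of a DNF formula and its number of terms differ by a factor polynomial in $n$. Therefore, if DNF had this property, there would be polynomials $p_1,p_2$ with
$$\mathrm{XC}(n,m,r)\le p_1(n,m,\log r)+p_2(n,\log m,\log r)\,r. \tag{1}$$

We use the following standard splitting argument. Its counterpart for components is Theorem 1(a) of Dasgupta and Sabato (2020).

**Lemma 1.** *If $Q$ is a subcube and $B\subseteq Q$ is non-empty, then $Q\setminus B$ is a disjoint union of at most $n|B|$ subcubes, which can be found in polynomial time.*

*Proof.* Start from the single piece $Q$ and remove the points of $B$ one at a time. To remove $a$, partition the other points of its piece by the first coordinate in which they differ from $a$. This replaces one subcube with at most $n$ disjoint subcubes. The final number of pieces is at most $1+(n-1)|B|\le n|B|$. ∎

Applying the lemma to each term that contains an exception gives $\mathrm{XC}(n,m,r)\le mnr$.

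## 3 Exceptions in overlapping terms

If the terms of $F$ are disjoint, Lemma 1 gives a repair with $m+nr$ terms, which has the form (1). In this section, we show that overlapping terms behave very differently.

**Theorem 2.** *For every $\epsilon\in(0,1)$ and $C\ge1$, there is a $c>0$ such that the following holds for infinitely many $n$. There are a formula $F$ with $m=2^{cn}$ terms and a set $A\subseteq F$ of $r\ge m^C$ exceptions such that*
$$\mathrm{size}(F\setminus A)\ge m^{1-\epsilon}r.$$
*Consequently, no polynomials satisfy (1), and DNF is not strongly polynomially closed under exception lists.*

Can the factor $n$ be forced together with the factors $m$ and $r$? The next theorem shows that it can.

**Theorem 3.** *Fix an integer $t\ge1$ and a real $\beta>0$. Let*
$$\nu:=\min\{n,\lfloor r^{1/t}\rfloor\},\qquad \lambda:=1+\frac{\log m\cdot\log\log\nu}{\log\nu}.$$
*If $\nu$ is sufficiently large and $m\le\nu^\beta$, then*
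$$\mathrm{XC}(n,m,r)\ge c_t\, m\,(\nu/\lambda)^{t+1},$$
*where $c_t>0$ depends only on $t$.*

In both constructions, the exceptions are the satisfying points of weight at most $t$. For one term and $t=0$, this is the example in Theorem 1(b) of Dasgupta and Sabato (2020). Granin and Maximov (2015) similarly use a layer of the cube, again for one term. The additional task here is to prevent different terms from sharing their pieces, and the following lemma gives a condition for this. In the lower bound proofs, we identify a point with the set of coordinates in which it equals 1.

**Lemma 4.** *Let $V_1,\dots,V_m\subseteq[n]$. Let $F$ be the union of the terms $\{x\mid x\subseteq V_i\}$, and let $A=\{x\in F\mid |x|\le t\}$. Suppose that for each $i$ there is a random set $Z_i\subseteq V_i$ such that:*

*(a) Always, $|Z_i|>t$ and $Z_i\not\subseteq V_j$ for all $j\ne i$.*

*(b) For every set $S$ of size $t+1$, $\mathbb P[S\subseteq Z_i]\le N^{-(t+1)}$.*

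*Then $\mathrm{size}(F\setminus A)\ge mN^{t+1}$.*

*Proof.* A non-empty subcube has the form $Q=\{x\mid S\subseteq x\subseteq S'\}$. Suppose that $Q\subseteq F\setminus A$. Since $S\in F\setminus A$, we have $|S|\ge t+1$. Since $S'\in F$, we have $S'\subseteq V_j$ for some $j$. By (a), $\mathbb P[Z_i\in Q]=0$ for $i\ne j$. By (b), $\mathbb P[Z_j\in Q]\le N^{-(t+1)}$. Hence
$$\sum_{i=1}^m\mathbb P[Z_i\in Q]\le N^{-(t+1)}.$$
Each $Z_i$ always lies in $F\setminus A$. Therefore, summing the left-hand side over subcubes whose union is $F\setminus A$ gives at least $m$, and the claim follows. ∎

*Proof of Theorem 2.* Fix an integer $g\ge2$ with $2eg\le2^{\epsilon g}$, and let $N:=2^{\lceil Cg\rceil}$. For an arbitrary integer $t\ge1$, set $w:=gt$ and $n:=2wN$. Partition $[n]$ into blocks $B_{b,0},B_{b,1}$, for $b\in[w]$, each of size $N$. For $u\in\{0,1\}^w$, define
$$V_u:=\bigcup_{b\in[w]}B_{b,u_b}.$$
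Let $F$ and $A$ be as in Lemma 4. The number of terms is $m=2^w=2^{cn}$, where $c=1/(2N)$.

Let $Z_u$ contain one uniformly random element from each block $B_{b,u_b}$, chosen independently. Then $|Z_u|=w>t$. If $u'_b\ne u_b$, then the element chosen from $B_{b,u_b}$ is outside $V_{u'}$, so (a) holds. A set of $t+1$ elements can be contained in $Z_u$ only if they lie in distinct blocks, so (b) follows from independence. Thus $\mathrm{size}(F\setminus A)\ge mN^{t+1}$.

It remains to estimate $r=|A|$. Choosing one element from each of $B_{1,0},\dots,B_{t,0}$ gives an exception, so $r\ge N^t\ge2^{Cgt}=m^C$. In the other direction,
$$r\le\sum_{l=0}^t\binom nl\le\Big(\frac{en}{t}\Big)^t=(2eg)^tN^t\le m^\epsilon N^t.$$
It follows that $\mathrm{size}(F\setminus A)\ge mN^t\ge m^{1-\epsilon}r$.

Now suppose that (1) holds. Take $\epsilon=1/2$, and take $C\ge1$ at least the degree of $p_1$. Since $\log m,\log r\le n$ and $m^C\le r$, the right-hand side of (1) is at most $n^{O(1)}r$. The left-hand side is at least $2^{cn/2}r$. Letting $t$ grow gives a contradiction. ∎

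After negating all the variables, $F$ is monotone. Thus, the lower bound holds even if the formula to be repaired is required to be monotone.

For a fixed $t$, this construction falls short of $mnr$ by a factor of order $(\log m)^{t+1}$, because $Z_u$ uses $\log m$ elements to identify its term. Theorem 3 is obtained by identifying the term with far fewer elements, any $t+1$ of which are still independent. We defer that construction to Appendix A.

## 4 Removing exceptions with discriminative features

We now turn to upper bounds. We give an algorithm, called `RepairDNF`, with the following guarantee.

**Theorem 5.** *Let $t,K\ge1$ be integers. Given a formula $F$ with $m$ terms and a set $A$ of at most $r$ exceptions, `RepairDNF` outputs a formula for $F\setminus A$ with at most*
$$nr+m\Big(\frac{nr}{K}+(Kn)^t+3K^{t-1}r^{1+1/t}\Big)$$
*terms. For each fixed $t$, its running time is polynomial in $n$, $m$ and $r$.*

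Note that $K$ enters the bound polynomially. Making a term disjoint from $K$ other terms in the direct way can take $n^K$ pieces, which would be useless when $K$ is a power of $n$.

### 4.1 The updating algorithm

Fix an order on the literals of each term $T_j$. For a point $x\notin T_j$, let $\phi_j(x)\in[n]$ be the position of the first literal of $T_j$ that $x$ violates. For $x\in T_j$, let $\phi_j(x)=0$. The violated literal is a discriminative feature: it separates $x$ from every point of $T_j$. For each $v\in[n]$, the set $\{x\mid\phi_j(x)=v\}$ is a subcube or is empty.

The algorithm has two stages, which correspond to the two counting rules of Dasgupta and Sabato (2020). The first stage selects a term only if it contains many exceptions outside the terms selected so far. The second stage refines a subcube on a feature value only if that value has many witnesses. The counters play a different role here: in their setting the witnesses outvote the exceptions, whereas our witnesses are the exceptions themselves. Taken alone, the first stage is a standard greedy covering step. The separation of frequent and infrequent values is also familiar from join algorithms (Ngo et al., 2018).

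---

**Algorithm 1** `RepairDNF`

**Input:** Terms $T_1,\dots,T_m$, exceptions $A$, parameters $r,t,K$.

1. Set $R\leftarrow A$.
2. While some term $T$ has $|R\cap T|>r/K$, select $T$ and set $R\leftarrow R\setminus T$.
3. Renumber the terms so that the selected ones are $T_1,\dots,T_k$.
4. For each $i\in[m]$, run `Cover`$(i)$ (Algorithm 2).
5. Return the union of all the non-empty subcubes that were output.

---

For $i\in[m]$, define
$$k_i:=\min\{i-1,k\},\qquad U_i:=T_i\setminus\bigcup_{j\le k_i}T_j,\qquad \rho_i:=|A\cap U_i|.$$
The task of `Cover`$(i)$ is to cover $U_i\setminus A$ by subcubes of $T_i\setminus A$. Let $q:=r^{1/t}$. The procedure uses the following notions, all relative to the current $i$.

- A *pattern* is a set $P$ of pairs $(j,v)\in[k_i]\times[n]$ with distinct indices $j$. It is *full* if it uses every index in $[k_i]$.
- The subcube of a pattern is $Q_P:=\{x\in T_i\mid\phi_j(x)=v\text{ for all }(j,v)\in P\}$. The subcubes of the full patterns partition $U_i$.
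- The counter of a pattern is $\mathrm{count}(P):=|A\cap Q_P|$.
- Suppose that $\mathrm{count}(P)>0$ and that $j\in[k_i]$ is not used in $P$. For $v\in[n]$, the pair $(j,v)$ is *frequent for $P$* if
$$\mathrm{count}(P\cup\{(j,v)\})\ge\mathrm{count}(P)/q.$$

Different values of $v$ are witnessed by disjoint sets of exceptions. Hence, for a given $P$ and $j$, at most $q$ pairs $(j,v)$ are frequent.

---

**Algorithm 2** `Cover`$(i)$

1. For each pattern $P$ with $|P|\le t$ and $\mathrm{count}(P)=0$, output $Q_P$.
2. For each pattern $P_0$ with $|P_0|<t$ and $\mathrm{count}(P_0)>0$, run `Refine`$(P_0,P_0)$.
3. For each full pattern $P$ with $\mathrm{count}(P)>0$, output the subcubes that Lemma 1 gives for $Q_P\setminus A$.

**Procedure** `Refine`$(P_0,P)$

1. If $\mathrm{count}(P)=0$, output $Q_P$ and return.
2. If $P$ is full, return.
3. Choose an index $j\in[k_i]$ not used in $P$. If possible, choose it so that $T_j$ contains a point of $A\cap Q_P$.
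4. For each $v$ such that $(j,v)$ is frequent for $P_0$, run `Refine`$(P_0,P\cup\{(j,v)\})$.

---

Throughout the recursion, frequency is measured with respect to the starting pattern $P_0$. A point with an infrequent value is dropped from that recursion. We show below that it is picked up from another starting pattern, or in line 1 of `Cover`.

### 4.2 Size bound for the updated formula

We prove Theorem 5 through four lemmas. The first shows that few terms are selected, and that the sets $U_i$ contain few exceptions in total.

**Lemma 6.** *We have $k<K$, $\ \bigcup_iU_i=F$, and $\sum_i\rho_i\le r+mr/K$.*

*Proof.* Each selected term removes more than $r/K$ points from $R$, which starts with at most $r$ points. Hence $k<K$. A point $x\in F$ belongs to $U_i$ for the smallest $i$ with $x\in T_i$, which gives the second claim. The sets $U_1,\dots,U_k$ are disjoint, so $\sum_{i\le k}\rho_i\le r$. For $i>k$, we have $A\cap U_i=R\cap T_i$ for the final value of $R$. The stopping condition then gives $\rho_i\le r/K$. ∎

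The second lemma shows that nothing is lost by ignoring infrequent values.

**Lemma 7.** *The subcubes output by `Cover`$(i)$ are contained in $T_i\setminus A$, and they cover $U_i\setminus A$.*

*Proof.* Every output is either a subcube $Q_P$ with $\mathrm{count}(P)=0$ or a piece of some $Q_P\setminus A$. This proves the containment.

Fix $x\in U_i\setminus A$, so that $\phi_j(x)\in[n]$ for all $j\le k_i$. Build a pattern $P_0$ with $x\in Q_{P_0}$ as follows. Start from the empty pattern. As long as $\mathrm{count}(P_0)>0$ and there is an unused index $j$ such that $(j,\phi_j(x))$ is not frequent for $P_0$, add this pair to $P_0$.

Each addition reduces the counter to less than $1/q$ times its previous value. After $t$ additions the counter would be less than $r/q^t=1$, and hence zero. The process therefore stops in one of two states.

In the first, $|P_0|\le t$ and $\mathrm{count}(P_0)=0$. Then $x$ is covered in line 1 of `Cover`.

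In the second, $|P_0|<t$, $\mathrm{count}(P_0)>0$, and $(j,\phi_j(x))$ is frequent for $P_0$ for every unused $j$. Consider the recursion started by `Refine`$(P_0,P_0)$. Whenever a call with $x\in Q_P$ reaches line 4, one of its recursive calls uses the value $\phi_j(x)$, and so its subcube also contains $x$. Following these calls, we reach a pattern $P$ with $x\in Q_P$ at which the procedure returns in line 1 or line 2. If $\mathrm{count}(P)=0$, then $Q_P$ is output. Otherwise $P$ is full, and $x$ is covered in line 3 of `Cover`. ∎

We next count the subcubes produced from a single starting pattern.

**Lemma 8.** *Let $\mathrm{count}(P_0)>0$. In the recursion started by `Refine`$(P_0,P_0)$, the number of calls that reach line 4 is at most*
$$\mathrm{count}(P_0)+k_i\,|A\cap U_i\cap Q_{P_0}|.$$
*The number of subcubes output is at most $q$ times this quantity.*

*Proof.* Call a node of the recursion tree *branching* if it reaches line 4. The children of a node have disjoint subcubes, all contained in the subcube of their parent. Thus, the nodes whose subcubes contain a given point form a path from the root. We charge each branching node $P$ to an exception in $Q_P$.

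Suppose first that $Q_P$ contains an exception outside $U_i$. This exception lies in some $T_j$ with $j\le k_i$. Its value of $\phi_j$ is $0$, so $j$ is not used in $P$. The preferred choice in line 3 is therefore available, and the term that is chosen contains some $a\in A\cap Q_P$. Charge the node to $a$. The point $a$ is outside $U_i$, and it lies in none of the children, since they all exclude the chosen term. Hence this node is the last one on the path of $a$, and $a$ is charged only once.

Otherwise, all the exceptions in $Q_P$ lie in $U_i$, and we charge the node to any one of them. Each branching node uses a new index, so a path has at most $k_i$ branching nodes. Hence each exception in $U_i$ is charged at most $k_i$ times.

This proves the first claim. The root produces no output, since $\mathrm{count}(P_0)>0$. Every output therefore comes from a child of a branching node, and each branching node has at most $q$ children. ∎

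Summing over the starting patterns bounds the cost of one term.

**Lemma 9.** *`Cover`$(i)$ outputs at most $(Kn)^t+K^{t-1}q\,(r+k_i\rho_i)+n\rho_i$ subcubes.*

*Proof.* By Lemma 6, $k_i+1\le K$. The number of patterns considered in line 1 is at most
$$\sum_{l=0}^t(k_in)^l\le(k_in+1)^t\le(Kn)^t.$$

For line 2, a pattern whose subcube contains a given exception is determined by its set of indices. Hence each exception lies in $Q_{P_0}$ for at most $\sum_{l<t}\binom{k_i}{l}\le(k_i+1)^{t-1}\le K^{t-1}$ starting patterns. Summing the bound of Lemma 8 over $P_0$ gives at most $K^{t-1}q\,(r+k_i\rho_i)$ subcubes.

For line 3, the subcubes of the full patterns partition $U_i$. Lemma 1 therefore produces at most $n\rho_i$ subcubes in total. ∎

*Proof of Theorem 5.* By Lemmas 6 and 7, the union of the outputs is exactly $F\setminus A$. Since $k\le m$ and $k<K$, Lemma 6 gives
$$\sum_ik_i\rho_i\le k\,(r+mr/K)\le2mr.$$
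Summing Lemma 9 over $i$, the number of terms is at most
$$m(Kn)^t+3mK^{t-1}qr+n\,(r+mr/K),$$
which is the stated bound.

For the running time, each call to `Cover` enumerates at most $(mn+1)^t$ patterns in lines 1 and 2. Each recursion has polynomial size by Lemma 8. The full patterns needed in line 3 are found by evaluating the features on the points of $A\cap U_i$. ∎

## 5 Polynomially many exceptions

We now compare the two bounds when $r$ is a fixed power of $n$. The cost turns out to depend on whether that power is an integer.

**Theorem 10.** *Fix $\alpha>0$. Let $r=\lceil n^\alpha\rceil$ and $t=\lceil\alpha\rceil$, and suppose that $m\le n^{O(1)}$. The following hold as $n\to\infty$.*

*(a) If $\alpha$ is an integer, then*
$$\Omega\Big(\frac{mnr}{(\log\log n)^{\alpha+1}}\Big)\le\mathrm{XC}(n,m,r)\le mnr.$$
*If in addition $m\le n^{O(1/\log\log n)}$, then $\mathrm{XC}(n,m,r)=\Theta(mnr)$.*

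*(b) If $\alpha$ is not an integer, then*
$$\mathrm{XC}(n,m,r)=O(nr+mn^{1-\gamma}r),\qquad\text{where }\ \gamma:=\min\Big\{\frac{\alpha+1-t}{t+1},\ \frac{t-\alpha}{t^2}\Big\}>0.$$

*(c) If $2/3\le\alpha\le1$ and $m\ge n/r$, then*
$$\Omega\Big(\frac{mr^2}{(\log\log n)^2}\Big)\le\mathrm{XC}(n,m,r)\le O(mr^2).$$

*All the upper bounds are achieved in polynomial time.*

*Proof.* For (a), the upper bound follows from Lemma 1. In Theorem 3 we have $\nu=n$, so $\nu^{t+1}=nr$. Moreover, $\lambda=O(\log\log n)$ in general, and $\lambda=O(1)$ under the additional assumption on $m$.

For (b), apply Theorem 5 with $K=\lceil n^\gamma\rceil$. Then $nr/K\le n^{1-\gamma}r$. The first expression in the definition of $\gamma$ gives $t+t\gamma\le\alpha+1-\gamma$, so $(Kn)^t=O(n^{1-\gamma}r)$. The second gives $(t-1)\gamma+\alpha/t\le1-\gamma$, so $K^{t-1}r^{1+1/t}=O(n^{1-\gamma}r)$.

For (c), apply Theorem 5 with $t=1$ and $K=\lceil\sqrt r\rceil$. This gives $O(nr+mn\sqrt r+mr^2)$ terms. The assumptions imply $nr\le mr^2$ and $n\sqrt r\le r^2$. The lower bound is Theorem 3 with $t=1$ and $\nu=r$. ∎

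For instance, take $m=\lfloor n^{1/\log\log n}\rfloor$. With $n$ or $n^2$ exceptions, the worst-case cost is $\Theta(mn)$ terms per exception. With $n^{3/2}$ exceptions it is $O(n)$ terms per exception, as it would be if the terms were disjoint.

The saving in (b) must vanish as $\alpha$ approaches an integer. For a non-integer $\alpha>1$, applying Theorem 3 with the parameters $t-1$ and $t$ gives
$$\mathrm{XC}(n,m,r)\ge mn^{1-\delta-o(1)}r,\qquad\text{where }\ \delta:=\min\Big\{\alpha+1-t,\ \frac{t-\alpha}{t}\Big\}.$$
Since $\delta\le(t+1)\gamma$, the exponent $\gamma$ is within a factor of $t+1$ of the best possible.

## 6 Conclusion

The DNF exception problem has a negative answer: each exception can cost nearly as many terms as the whole formula. Thus, the closure hypothesis in the length-based converse of Occam's razor fails for DNF. This rules out one route to that converse, and does not by itself decide the converse.

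We also showed that the term-by-term repair is essentially optimal when the number of exceptions is an integer power of $n$, and that counting discriminative features improves on it at every other power. Two quantitative questions remain open. One is the exact exponent for non-integer $\alpha$ outside $[2/3,1]$. The other is whether the $\log\log n$ factors in Theorem 10 are necessary.

## Appendix A: Deferred Proofs

The proof of Theorem 3 uses a construction that combines two known ideas. Testing whether an inner product falls in a short interval, over a family of well-separated vectors, comes from the Ruzsa–Szemerédi graphs of Fischer et al. (2002). Splitting the description of a point into additive shares, which identify it only when taken together, is the idea behind distributed point functions (Gilboa and Ishai, 2014; Boyle et al., 2022). Secret sharing was also used by Bar Oz et al. (2025), for a different lower bound on discriminative feature feedback.

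Let $h\ge2$ and $\ell\ge1$ be integers, and set
$$D:=4h\ell,\qquad M:=2D,\qquad I:=\{0,\dots,\ell-1\}\subseteq\mathbb Z_M.$$
Let $\mathcal F$ be the set of the $M^{D+1}$ affine forms in $D$ variables over $\mathbb Z_M$. Let $\mathcal C\subseteq\{0,1\}^D$ be a set of at least $2^{D/8}$ vectors with pairwise Hamming distances at least $D/4$. Such a set can be chosen greedily, since by Hoeffding's inequality a ball of radius $D/4$ contains at most an $e^{-D/8}$ fraction of the cube.

**Lemma 11.** *For each $z\in\mathcal C$, there are random forms $f_1,\dots,f_h\in\mathcal F$ such that:*

*(a) Any $h-1$ of them are independent and uniform on $\{f\in\mathcal F\mid f(z)\in I\}$.*

*(b) Always, for every $z'\in\mathcal C\setminus\{z\}$, there is a $p\in[h]$ with $f_p(z')\notin I$.*

*Proof.* Draw $a_1,\dots,a_h\in\mathbb Z_M^D$ uniformly subject to $a_1+\dots+a_h=\mathbf 1-2z$, where $\mathbf 1$ is the all-ones vector. Independently, draw $e_1,\dots,e_h$ uniformly from $I$. Define
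$$f_p(y):=e_p+\langle a_p,\,y-z\rangle.$$
Any $h-1$ of the vectors $a_p$ are independent and uniform. The map from $(a_p,e_p)$ to $f_p$ is a bijection between $\mathbb Z_M^D\times I$ and $\{f\in\mathcal F\mid f(z)\in I\}$. This proves (a).

For (b), let $\Delta\in[D/4,D]$ be the Hamming distance between $z$ and $z'$. Each coordinate in which they differ contributes $1$ to $\langle\mathbf 1-2z,z'-z\rangle$, and the others contribute $0$. Hence
$$\sum_{p=1}^h\big(f_p(z')-e_p\big)\equiv\Delta\pmod M.$$
Suppose that $f_p(z')\in I$ for all $p$. Using representatives in $\{0,\dots,\ell-1\}$, the left-hand side is an integer $\sigma$ with $|\sigma|\le h(\ell-1)<D/4$. Then $0<\Delta-\sigma<5D/4<M$, which contradicts the congruence. ∎

*Proof of Theorem 3.* Use the construction above with
$$h:=t+2,\qquad \ell:=\Big\lfloor\frac{\log\nu}{16h\log\log\nu}\Big\rfloor.$$
For sufficiently large $\nu$, we have $\ell\ge1$ and
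$$\frac{\log\nu}{8\log\log\nu}\le D\le\frac{\log\nu}{4\log\log\nu}.$$
It follows that $M\le\log\nu$ and $M^{D+1}\le\nu^{1/4}\log\nu\le\sqrt\nu$.

Let $w:=1+\lfloor8\log m/D\rfloor$. Then $|\mathcal C|^w\ge m$, and $w\le64\lambda\le64(1+\beta\log\log\nu)$. Set
$$g:=\Big\lfloor\frac{\nu-1}{whM^{D+1}}\Big\rfloor,\qquad n_0:=whM^{D+1}g.$$
For sufficiently large $\nu$ we have $g\ge1$, and so $(\nu-1)/2\le n_0\le\nu-1$.

Index $n_0$ of the $n$ variables by the tuples $(b,p,f,s)\in[w]\times[h]\times\mathcal F\times[g]$. The variables with a given pair $(b,p)$ form a *block*. Choose $m$ distinct tuples $u=(u_1,\dots,u_w)\in\mathcal C^w$, and for each of them define
$$V_u:=\{(b,p,f,s)\mid f(u_b)\in I\}.$$
The remaining variables belong to none of these sets. Since $M=8h\ell$, the set $V_u$ meets every block in exactly
$$N:=M^D\ell g=\frac{n_0}{8h^2w}\ge\frac{\nu-1}{1024\,h^2\lambda}$$
variables. Let $F$ and $A$ be as in Lemma 4. Every exception is a set of at most $t$ of the $n_0$ indexed variables, so $|A|\le(n_0+1)^t\le\nu^t\le r$.

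To define $Z_u$, draw forms $f_{b,1},\dots,f_{b,h}$ from Lemma 11 with $z=u_b$, independently for each $b\in[w]$. Draw independent uniform values $s_{b,p}\in[g]$, and let
$$Z_u:=\{(b,p,f_{b,p},s_{b,p})\mid b\in[w],\ p\in[h]\}.$$
Then $Z_u\subseteq V_u$ and $|Z_u|=wh>t$. If $u'\ne u$, choose $b$ with $u'_b\ne u_b$. By Lemma 11(b), some $f_{b,p}(u'_b)$ is outside $I$, so $Z_u\not\subseteq V_{u'}$. This verifies condition (a) of Lemma 4.

For condition (b), let $S$ be a set of $t+1=h-1$ variables. It can be contained in $Z_u$ only if its elements lie in distinct blocks. At most $h-1$ of these blocks share a value of $b$. By Lemma 11(a), the elements of $Z_u$ in these blocks are independent, and each is uniform over $N$ variables. Hence $\mathbb P[S\subseteq Z_u]\le N^{-(t+1)}$.

Lemma 4 now gives $\mathrm{XC}(n,m,r)\ge mN^{t+1}$. Since $\nu-1\ge\nu/2$, the theorem holds with $c_t=\big(2048\,(t+2)^2\big)^{-(t+1)}$. ∎

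## References

D. Angluin and M. Kriķis. Learning with malicious membership queries and exceptions. In *Conference on Computational Learning Theory*, pages 57–66, 1994.

D. Angluin, M. Kriķis, R. H. Sloan, and G. Turán. Malicious omissions and errors in answers to membership queries. *Machine Learning*, 28(2–3):211–255, 1997.

O. Bar Oz, T. Lechner, and S. Sabato. Discriminative feature feedback with general teacher classes. arXiv:2510.07245, 2025.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

R. Board and L. Pitt. On the necessity of Occam algorithms. *Theoretical Computer Science*, 100(1):157–184, 1992.

E. Boyle, N. Gilboa, Y. Ishai, and V. I. Kolobov. Information-theoretic distributed point functions. In *Conference on Information-Theoretic Cryptography*, 2022.

S. Dasgupta, A. Dey, N. Roberts, and S. Sabato. Learning from discriminative feature feedback. In *Advances in Neural Information Processing Systems*, pages 3955–3963, 2018.

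S. Dasgupta and S. Sabato. Robust learning from discriminative feature feedback. In *International Conference on Artificial Intelligence and Statistics*, 2020.

E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *ACM Symposium on Theory of Computing*, pages 474–483, 2002.

N. Gilboa and Y. Ishai. Distributed point functions and their applications. In *EUROCRYPT*, 2014.

S. Granin and Y. Maximov. Average case complexity of DNFs and Shannon semi-effect for narrow subclasses of Boolean functions. arXiv:1501.03444, 2015.

A. Y. Kogan. Disjunctive normal forms of Boolean functions with a small number of zeros. *USSR Computational Mathematics and Mathematical Physics*, 27(3):185–190, 1987.

Y. Maximov. Lower bounds on the DNF exception problem for short exception lists and related problems. arXiv:1501.02500, 2015.

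D. Mubayi, G. Turán, and Y. Zhao. The DNF exception problem. *Theoretical Computer Science*, 352(1–3):85–96, 2006.

H. Q. Ngo, E. Porat, C. Ré, and A. Rudra. Worst-case optimal join algorithms. *Journal of the ACM*, 65(3), 2018.

Y. I. Zhuravlev and A. Y. Kogan. Realization of Boolean functions with a small number of zeros by disjunctive normal forms and related problems. *Soviet Mathematics Doklady*, 32(3):771–775, 1985.
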